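# Generalized Functional ANOVA beyond $L^2$: The Exact Range of Convergence of Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

When the input density lies between two positive constants $c_1<c_2$, Legendre polynomials divided by marginal densities form a Riesz basis adapted to the generalized functional ANOVA. A function can then be approximated by cutting its expansion, or by least squares on the first basis elements. Both procedures converge in $L^2$. We ask whether they converge in the same spaces $L^q$, and show that they do not. The cut expansion converges exactly for $4/3<q<4$, whatever the density. For least squares, the range depends on $\kappa=c_2/c_1$. In every dimension, the fit of the main effects converges for all functions and all such densities if and only if $q_1/(q_1-1)<q<q_1$, where $q_1\in(2,4)$ solves
$$\frac{2\pi}{q_1}-\tan\frac{2\pi}{q_1}=\frac{\pi\kappa}{\kappa-1}.$$
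Fitting interactions narrows this range, and it shrinks to $\{2\}$ as their order grows. The proof rests on a sharp bound for partial autocorrelations. It also gives the exact integrability exponent of polynomials orthogonal on the circle for weights bounded above and below.

## 1 Introduction

**Notations.** We write $[d]=\{1,\dots,d\}$. The input $\mathbf X$ has law $P$ and density $p$ on $[-1,1]^d$, and $p_S$ is the density of $\mathbf X_S$, with $p_\emptyset=1$. The norm $\|\cdot\|_q$ refers to Lebesgue measure, and $q'$ is the conjugate exponent of $q$. The normalized Legendre polynomial of degree $m$ is $\phi_m$.

The generalized functional ANOVA writes $f=\sum_{S\subseteq[d]}f_S(\mathbf X_S)$, where $f_S$ is orthogonal to the functions of any strict subset of its variables (Stone, 1994; Huang, 1998; Hooker, 2007; Chastaing et al., 2012). Ferrere et al. (2026a) found an explicit Riesz basis of the component spaces and proposed to fit a truncation of it by least squares. Ferrere et al. (2026b) use this basis to define regularity classes for additive regression.

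The Riesz property controls errors in $L^2$. A fitted effect, however, is read as a curve, and a small $L^2$ error does not exclude tall, narrow spikes. This leads to our question: *in which spaces $L^q$ do the expansion and its least-squares fit converge?*

For uniform inputs both are Legendre partial sums, and the answer is $4/3<q<4$ (Pollard, 1947; Newman and Rudin, 1952). Badkov (1974) extended this theory to weights with a sufficiently regular continuous factor. Here the weight is an inverse marginal density, of which we only know two bounds. The question is therefore related to Steklov's problem on the size of orthogonal polynomials, which Aptekarev et al. (2016) solved for measures that are only bounded below.

The closest earlier work concerns the circle. For weights bounded on both sides, an argument of Nazarov bounds the orthogonal polynomials in $L^q$ for some $q>2$, and Denisov (2018) showed that their maximum can grow like a power of the degree. Denisov and Rush (2017) and Alexis et al. (2022) extended the positive results to larger classes of weights. To our knowledge, the exact exponent was not known for any ratio $c_2/c_1>1$, on the circle or on the interval.

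**Contribution.**

1. Theorem 3.1 shows that the maps $f\mapsto f_S$ are bounded on every $L^q$, $1\le q\le\infty$. Hence the expansion converges exactly in Pollard's range, for every admissible density (Corollary 3.2).
2. Theorem 3.4, our main result, gives the exact range of convergence of the least-squares main effects, and settles its endpoints.
3. Theorem 3.5 shows that interactions make the range strictly smaller.
4. Corollary 4.2 gives the sharp bound on partial autocorrelations under two-sided bounds on the spectral density, and the exact exponent in Nazarov's estimate.

## 2 Preliminaries

### 2.1 The Basis

**Assumption 2.1.** The density $p$ is measurable and $c_1\le p\le c_2$ on $[-1,1]^d$, with $c_1>0$ and $c_2/c_1\le\kappa$. We denote this class by $\mathcal D_\kappa$ and always take $\kappa>1$.

Marginal and conditional densities inherit this ratio bound. The norms of $L^q(P)$ and $L^q(d\mathbf x)$ are equivalent, with constants depending only on $(\kappa,d)$.

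Let $V_S$ be the closed span in $L^2(d\mathbf x)$ of the products $\prod_{j\in S}\phi_{m_j}(x_j)$ with all $m_j\ge1$, and let $\Pi_S$ be the orthogonal projection onto it. Let $V_S^M$ be the span of those products with all $m_j\le M$.

**Theorem 2.2** (Ferrere et al., 2026a). *The functions $\prod_{j\in S}\phi_{m_j}(x_j)/p_S(\mathbf x_S)$ form a Riesz basis of $L^2(P)$. The space of the ANOVA components indexed by $S$ is $\mathcal H_S=V_S/p_S$.*

The proof of this theorem uses only the two bounds on $p$.

### 2.2 Two Truncations

Fix an interaction order $K\in[d]$ and a degree $M\ge1$, and let
$$\mathcal V_{K,M}=\sum_{|S|\le K}V_S^M/p_S .$$
The *partial sum* $\mathcal S_{K,M}f$ keeps the terms of the expansion of $f$ that lie in $\mathcal V_{K,M}$. The *least-squares fit* $\mathcal R_{K,M}f$ is the orthogonal projection of $f$ onto $\mathcal V_{K,M}$ in $L^2(P)$. It is defined for all $f\in L^1$, because the basis functions are bounded.

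By the law of large numbers, $\mathcal R_{K,M}f$ is the large-sample limit of the truncated least-squares estimator of Ferrere et al. (2026a) when the densities are known.

## 3 Convergence in $L^q$

All proofs are in Appendix B.

### 3.1 Components and Partial Sums

**Theorem 3.1** (Bounded Components). *There is $C=C(\kappa,d)$ such that $\|f_S\|_q\le C\|f\|_q$ for all $p\in\mathcal D_\kappa$, $S\subseteq[d]$, $q\in[1,\infty]$ and $f\in L^2\cap L^q$.*

The decomposition and its coefficients therefore extend by continuity to every integrable function.

**Corollary 3.2** (Partial Sums). *Fix $p\in\mathcal D_\kappa$ and $K\in[d]$. Then $\mathcal S_{K,M}f\to\sum_{|S|\le K}f_S$ in $L^q$ for every $f\in L^q$ if and only if $4/3<q<4$.*

### 3.2 The Critical Exponent of Least Squares

**Definition 3.3.** Let $\gamma_K=\gamma_K(\kappa)\in(0,1/2)$ and $q_K\in(2,4)$ be given by
$$\cot(\pi\gamma_K)+\pi\gamma_K=\frac\pi2\left(\frac{\kappa+1}{\kappa-1}\right)^{1/K},\qquad q_K=\frac4{1+2\gamma_K}.\tag{1}$$

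The left-hand side decreases from $\infty$ to $\pi/2$, so $\gamma_K$ is well defined. For $K=1$, equation (1) is equivalent to the one in the abstract.

> **Theorem 3.4** (Main Theorem). *For $d\ge1$, $\kappa>1$ and $q\in[1,\infty]$, the following are equivalent.*
>
> 1. *For every $p\in\mathcal D_\kappa$ and $f\in L^q$, the sequence $\mathcal R_{1,M}f$ converges in $L^q$.*
> 2. *The norms $\|\mathcal R_{1,M}\|_{q\to q}$ are bounded uniformly in $M$ and $p\in\mathcal D_\kappa$.*
> 3. *$q_1'<q<q_1$.*

The limit is the projection of $f$ onto the additive functions, extended by continuity when $q<2$. Expanding (1) gives
$$4-q_1\sim\frac{8(\kappa-1)}{\pi^2}\quad(\kappa\to1),\qquad q_1-2\sim\Big(\frac{24}{\pi^2\kappa}\Big)^{1/3}\quad(\kappa\to\infty).$$

### 3.3 Interactions

**Theorem 3.5** (Interactions). *Let $K\in[d]$.*

1. *There is $q_0=q_0(\kappa,d)>2$ such that, for $q_0'<q<q_0$, the operators $\mathcal R_{K,M}$ converge strongly on $L^q$ and are bounded uniformly in $M$ and $p\in\mathcal D_\kappa$.*
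2. *There is $p\in\mathcal D_\kappa$ such that, for every $q\notin(q_K',q_K)$, some $f\in L^q$ has $\sup_M\|\mathcal R_{K,M}f\|_q=\infty$. For these $q$, there is also no bound on $\|\mathcal R_{K,M}\|_{q\to q}$ that is uniform in $M$ and in the smooth densities of $\mathcal D_\kappa$.*

For each $\kappa>1$, the exponent $q_K$ decreases strictly to $2$ as $K\to\infty$. Thus, however close to uniform the densities are required to be, $q=2$ is the only exponent that works for all dimensions and orders. The table gives numerical solutions of (1).

| $\kappa$ | $\gamma_1$ | Exact range for $K=1$ | Upper limit $q_2$ for $K=2$ |
|---|---|---|---|
| 2 | 0.070 | $(1.398,\ 3.511)$ | 3.175 |
| 10 | 0.216 | $(1.557,\ 2.794)$ | 2.607 |
| 100 | 0.359 | $(1.752,\ 2.329)$ | 2.255 |

## 4 Consequences

### 4.1 Fitted Curves

**Corollary 4.1.** *Let $p\in\mathcal D_\kappa$.*

1. *For every $\varepsilon>0$, $\|\mathcal R_{1,M}\|_{\infty\to\infty}\le C(\kappa,d,\varepsilon)M^{1/2+\gamma_1+\varepsilon}$. If $f$ is additive and each $p_jf_j$ is Hölder of order greater than $1/2+\gamma_1$, then $\mathcal R_{1,M}f\to f$ uniformly.*
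2. *If the marginals $p_j$ are continuous, then $\mathcal R_{1,M}$ converges strongly on $L^q$ for all $4/3<q<4$.*

Continuity thus restores Pollard's range for each fixed density. By Theorem 3.5, the constants outside $(q_1',q_1)$ cannot be controlled by $c_1$ and $c_2$ alone.

### 4.2 Orthogonal Polynomials on the Circle

Let $\Phi_n^w$ be the monic orthogonal polynomial of degree $n$ for a weight $w$ on the unit circle. Up to sign and conjugation, $\Phi_n^w(0)$ is the partial autocorrelation at lag $n$ of a stationary sequence with spectral density $w$.

**Corollary 4.2.** *Let $w$ range over the weights with $1\le w\le\kappa$.*

1. *For every $n\ge1$, $\max_w|\Phi_n^w(0)|=\sin(\pi\gamma_1)$.*
2. *$\sup_{n,w}\|\Phi_n^w\|_q<\infty$ if and only if $q<1/\gamma_1$.*

By Nikolskii's inequality, it follows that $\|\Phi_n^w\|_\infty\le C(\kappa,\varepsilon)\,n^{\gamma_1+\varepsilon}$, where $1/2-\gamma_1\asymp\kappa^{-1/3}$ for large $\kappa$.

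## 5 Discussion

**Conclusion.** The density has no influence on the range of convergence of the ANOVA expansion. It does influence the least-squares fit, because it can oscillate at twice the frequency of the last polynomial retained. For main effects, this resonance is the worst case, and equation (1) gives its exact cost.

**Limitations & Future Work.** For $K\ge2$, we do not determine the exact range: we prove that it contains an interval around $2$ and is contained in $(q_K',q_K)$. We do not prove that the exponents in the uniform norm are optimal. Our results concern the population fit with known densities, so sampling error and density estimation remain to be studied in these norms.

## Appendix A. Legendre Polynomials and Classical Inequalities

**(A1)** The Legendre partial-sum operators $\mathsf L_M$ are uniformly bounded on $L^q[-1,1]$ if and only if $4/3<q<4$. In that case they converge strongly to the identity (Pollard, 1947; Newman and Rudin, 1952).

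**(A2)** For $g$ on $[-1,1]$, put $\tilde g(\theta)=\sqrt{(\pi/2)\sin\theta}\,g(\cos\theta)$. The functions $\tilde\phi_m(\theta)-\cos((m+\frac12)\theta-\frac\pi4)$ are uniformly bounded and tend to $0$ pointwise on $(0,\pi)$ (Szegő, 1939, Theorems 7.3.3 and 8.21.2).

**(A3)** A polynomial $u$ of degree $M$ on $[-1,1]$ satisfies $\|u\|_\infty\le C_qM^{2/q}\|u\|_q$. A Hölder function of order $\varsigma\le1$ lies within uniform distance $CM^{-\varsigma}$ of such a polynomial. These are the theorems of Nikolskii and Jackson (DeVore and Lorentz, 1993).

**(A4)** For $a\in\{0,1\}$ and a trigonometric polynomial $T$ of degree at most $3n$,
$$(|\sin\theta|+1/n)^a\,|T(\theta)|\le Cn\int_{-\pi}^{\pi}|T(t)|\,|\sin t|^a\,dt .$$
Indeed, summing Fourier coefficients gives $\|T\sin^a\|_\infty\le Cn\|T\sin^a\|_1$. By Bernstein's inequality, $|T|\ge\|T\|_\infty/2$ on an arc of length $c/n$, so $\|T\|_\infty\le Cn\|T\sin\|_\infty$.

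**(A5)** The Hardy–Littlewood maximal function dominates Poisson integrals along radii. For $r>1$ and $-1<b<r-1$, it is bounded on $L^r(|\sin\theta|^b\,d\theta)$ (Muckenhoupt, 1972).

**(A6)** If $Z$ is bounded and $2\pi$-periodic in each variable and $g$ is integrable, then $\int g(\boldsymbol\theta)Z(n\boldsymbol\theta)\,d\boldsymbol\theta\to\langle Z\rangle\int g$, where $\langle Z\rangle$ is the mean of $Z$ over a period (Fejér's lemma).

## Appendix B. Proofs

### B.1 Proof of Theorem 3.1 and Corollary 3.2

Let $E_j$ be the conditional expectation given all variables except $X_j$. For $B\subseteq[d]$, let $Q_B$ be the orthogonal projection of $L^2(P)$ onto $\bigcap_{j\in B}\ker E_j$, with $Q_\emptyset=I$. Since $E_jh=0$ means $\int ph\,dx_j=0$, the range of $Q_{[d]}$ is $V_{[d]}/p=\mathcal H_{[d]}$.

*Step 1: a spectral gap.* If $Q_{[d]}h=0$, then $\Pi_{[d]}h=0$. Group the terms $\Pi_Sh$ by the smallest index missing from $S$. This gives $h=\sum_jh_j$, where $h_j$ does not depend on $x_j$ and the $h_j$ are orthogonal in $L^2(d\mathbf x)$. Hence $\sum_j\|h_j\|^2_{L^2(P)}\le\kappa\|h\|^2_{L^2(P)}$. Since $\|h\|^2_{L^2(P)}=\sum_j\langle E_jh,h_j\rangle_{L^2(P)}$, Cauchy–Schwarz yields
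$$\|h\|^2_{L^2(P)}\le\kappa\sum_j\|E_jh\|^2_{L^2(P)}.\tag{2}$$

*Step 2: the top component.* Put $\Delta_B=\sum_{A\subseteq B}(-1)^{|B\setminus A|}Q_A$. For $A\ne\emptyset$, the projection $Q_A$ is the strong limit of the powers of $I-|A|^{-1}\sum_{j\in A}E_j$. Thus, for fixed $\mathbf x_{B^c}$, the operator $\Delta_B$ acts as the corresponding operator for the conditional density of $\mathbf X_B$.

We show by induction on $d$ that $\|\Delta_{[d]}f\|_2\le C(\kappa,d)\|f\|_1$. The case $d=0$ is trivial. For $d\ge1$, let $h=\Delta_{[d]}f$. We have $Q_{[d]}Q_A=Q_{[d]}$, and $E_jQ_A=0$ for $j\in A$. Therefore
$$Q_{[d]}h=0,\qquad E_jh=-E_j\Delta_{[d]\setminus\{j\}}f .$$
Since $|E_jg|\le\frac\kappa2\int|g|\,dx_j$, Minkowski's inequality and the induction hypothesis give
$$\|E_jh\|_2\le C\int\|\Delta_{[d]\setminus\{j\}}f(x_j,\cdot)\|_2\,dx_j\le C\|f\|_1 .$$
Inequality (2) completes the induction.

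Applying this for each fixed $\mathbf x_{B^c}$ shows that every $\Delta_B$ is bounded on $L^1$. So is $Q_{[d]}=\sum_B\Delta_B$. By self-adjointness and interpolation, $Q_{[d]}$ is bounded on every $L^q$.

*Step 3: all components.* Let $Q^S$ be the top projection for the density $p_S$. The function $f_S-\Pi_Sf_S$ is a sum of functions of strict subsets of $\mathbf x_S$, so $Q^S\Pi_Sf_S=f_S$. Also $\Pi_Sf_T=0$ unless $T\supseteq S$. Hence
$$f_S=Q^S\,\Pi_S\Big(f-\sum_{T\supsetneq S}f_T\Big),$$
and downward induction on $|S|$ proves the theorem.

For the corollary, the coefficients of $f_S$ are the Legendre coefficients of $p_Sf_S$. Thus
$$\mathcal S_{K,M}f=\sum_{|S|\le K}p_S^{-1}\,\mathsf L_M^{\otimes S}(p_Sf_S).$$
Sufficiency follows from (A1), applied one variable at a time. For necessity, apply (A1) to $f=u(x_1)/p_1(x_1)$ with $\int u=0$. ∎

### B.2 An Extremal Problem on the Circle

For $s=\sin\pi\gamma$, the mean of $|s-\cos t|$ is $\frac2\pi(\cos\pi\gamma+\pi\gamma\sin\pi\gamma)$. Hence (1) says that
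$$F_K(\mathbf t)=\prod_{j\le K}(\sin\pi\gamma_K-\cos t_j)$$
satisfies $\langle F_K\rangle/\langle|F_K|\rangle=(\kappa-1)/(\kappa+1)$. Equivalently,
$$\min_{1\le W\le\kappa}\langle WF_K\rangle=0.\tag{3}$$
The minimum is attained by taking $W=\kappa$ on $\{F_K<0\}$ and $W=1$ elsewhere.

In B.2 and B.3, integrals are over the unit circle $\mathbb T$, with normalized arc length and $z=e^{i\theta}$. Let $\nu$ be bounded and positive almost everywhere. Fix $N\ge0$ and $|\zeta|<1$. Let $\mathbb C_N[z]$ denote the polynomials of degree at most $N$, and put
$$P_\zeta(z)=\frac{1-|\zeta|^2}{|z-\zeta|^2},\qquad\beta(z)=\frac{z-\zeta}{1-\bar\zeta z},\qquad g^*(z)=z^N\overline{g(1/\bar z)} .$$
For $1\le w\le\kappa$, let $k\in\mathbb C_N[z]$ minimize $\ell=\int|k|^2w\nu$ subject to $k(\zeta)=1$. Then
$$\int g\bar k\,w\nu=\ell\,g(\zeta)\qquad\text{for all } g\in\mathbb C_N[z].\tag{4}$$
Set $b=\beta k^*/k$ and $\alpha(w)=\ell^{-1}\int b|k|^2w\nu$.

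The first lemma is a form of the classical Bernstein–Szegő approximation. We include its proof.

**Lemma B.1.** *The polynomial $k$ has no zero in the closed unit disc. For $g\in\mathbb C_N[z]$, the image under $b$ of the measure $|g/k|^2P_\zeta$ is uniform on $\mathbb T$, with total mass $\ell^{-1}\int|g|^2w\nu$.*

*Proof.* Suppose $k=(z-z_0)h$. Let $\mu_1$ be the mean of $z$ under the probability proportional to $|h|^2w\nu$, so that $|\mu_1|<1$. Applying (4) to $(z-\zeta)h$ gives $\bar z_0(\mu_1-\zeta)=1-\zeta\bar\mu_1$. Hence $|z_0|>1$. In particular, $b$ is a finite Blaschke product with $b(\zeta)=0$.

By the Poisson formula, (4) remains true when $w\nu$ is replaced by $\ell P_\zeta/|k|^2$. The real-linear map $g\mapsto\operatorname{Re}(g\bar k)$ has kernel $i\mathbb Rk$. By counting dimensions, it is onto the real trigonometric polynomials of degree at most $N$. The two weights therefore give the same integral to $|g|^2$, which proves the formula for the mass.

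Finally, for $j\ge1$, we have $b^j|g/k|^2=b^{j-1}\beta\,gg^*/k^2$ on $\mathbb T$. The right side is analytic on the closed disc and vanishes at $\zeta$. So all nonzero Fourier modes of the image measure vanish. ∎

**Lemma B.2.** *Suppose that some $g\in\mathbb C_N[z]$ satisfies $|g|^2\nu\le P_\zeta$ and $\int|g|^2\nu\ge1-\varepsilon$, with $0\le\varepsilon\le1/2$. Then every $1\le w\le\kappa$ satisfies*
$$|\alpha(w)|\le\sin\pi\gamma_1+8\kappa\sqrt\varepsilon .$$

*Proof.* The set of weights is weak\* compact, and $\alpha(w)$ depends continuously on finitely many integrals of $w$. We may thus assume that $w$ maximizes $|\alpha|$. Choose $|\omega|=1$ with $\omega\alpha(w)=|\alpha(w)|=:\rho$, and put $\chi=\operatorname{Re}(\omega b)$.

*Step 1: the extremal weight is a function of $b$.* Let $\mathcal B=\{h\in\mathbb C_N[z]:h(\zeta)=0\}$. The map $h\mapsto\beta h^*$ is an antilinear isometry of $L^2(w\nu)$ that maps $\mathcal B$ onto itself. By (4), both $k$ and $\beta k^*$ are therefore orthogonal to $\mathcal B$. It follows that
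$$\mathcal Q_\pm(w):=\min_{h\in\mathcal B}\int|1\pm\omega\beta z^N+h|^2w\nu=\int|k|^2|1\pm\omega b|^2w\nu=2\ell\,\big(1\pm\operatorname{Re}(\omega\alpha(w))\big).$$
The same formula holds for every admissible weight. Thus $(1-\rho)\mathcal Q_+-(1+\rho)\mathcal Q_-$ is nonpositive on all of them and vanishes at $w$.

Differentiate at $w$ towards another admissible weight $w_1$. The derivative of each minimum is obtained by keeping its minimizer fixed, so
$$\int(w_1-w)(\chi-\rho)|k|^2\nu\le0 .$$
The set $\{\chi=\rho\}$ is finite. Hence $w=W(\omega b)$ almost everywhere, where $W(e^{it})=\kappa$ if $\cos t>\rho$ and $W=1$ otherwise.

*Step 2: $|k|^2$ is nearly proportional to $|g|^2$.* Let $J=\int|g|^2w\nu$ and $\lambda=J/\ell$. Lemma B.1, applied to $k$, gives $\int wP_\zeta=\langle W\rangle$. Hence $0\le\langle W\rangle-J\le\kappa\varepsilon$. Applied to $g$, it gives
$$\int\frac{|g|^4}{|k|^2}\,w\nu\le\int W(\omega b)\Big|\frac gk\Big|^2P_\zeta=\lambda\langle W\rangle .$$
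Expanding the square, we obtain
$$\int\Big(\lambda|k|-\frac{|g|^2}{|k|}\Big)^2w\nu\le\lambda\,(\langle W\rangle-J).$$
By Cauchy–Schwarz,
$$\int\big|\lambda|k|^2-|g|^2\big|\,w\nu\le\sqrt{J(\langle W\rangle-J)}\le\kappa\sqrt\varepsilon.$$
Consequently $\int\big|\lambda|k|^2\nu-P_\zeta\big|\,w\le2\kappa\sqrt\varepsilon$.

*Step 3: conclusion.* With $s=\sin\pi\gamma_1$,
$$J(\rho-s)=\int(\chi-s)\,\lambda|k|^2w\nu\le\int(\chi-s)\,wP_\zeta+4\kappa\sqrt\varepsilon .$$
By Lemma B.1 and (3), the last integral equals $-\langle WF_1\rangle\le0$. Since $J\ge1/2$, the lemma follows. ∎

### B.3 The Upper Bound

Let $\mathrm{Trig}_n$ denote the real trigonometric polynomials of degree at most $n$. We evaluate them off $\mathbb T$ as Laurent polynomials.

**Proposition B.3.** *Let $a\in\{0,1\}$, let $Y$ be a polynomial without zeros on $\mathbb T$, and let $\nu=|\sin\theta|^a/|Y|^2$. Suppose that*
$$2<q<\frac{2(1+a)}{a+2\gamma_1}.$$
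*If $1\le w\le\kappa$, $f\in L^q(\nu)$ is real, and $u\in\mathrm{Trig}_n$ satisfies $\int(wu-f)\,t\,\nu=0$ for all $t\in\mathrm{Trig}_n$, then*
$$\int|u|^q\nu\le C(\kappa,q,Y)\int|f|^q\nu .$$

*Proof.* Put $r=q/2$. By the assumption on $q$, we can choose $\gamma\in(\gamma_1,1/2)$ with
$$\vartheta:=\pi\gamma+\frac{\pi a}2\Big(1-\frac1r\Big)<\frac\pi{2r}.\tag{5}$$
Let $L$ be a large constant, fixed in Step 1. For bounded $n$, the claim follows from $\int u^2\nu\le\int f^2\nu$ and the equivalence of norms in finite dimension. So assume $n\ge2\max(L,\deg Y)$. Put $N=2n-1$ and $\varrho=1-L/n$.

*Step 1: $|\alpha(w)|\le\sin\pi\gamma$ whenever $|\zeta|=\varrho$.* Let $\Sigma$ be the Taylor polynomial of $(1-t)^{-1/2}$ of degree $j=\lfloor n/4\rfloor$. The derivative of $1-\Sigma(t)\sqrt{1-t}$ is a positive multiple of $t^j(1-t)^{-1/2}$. This function therefore has nonnegative Taylor coefficients, which start at order $j+1$ and sum to one. Hence
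$$|1-\Sigma(t)\sqrt{1-t}|\le|t|^{j+1}\qquad(|t|\le1).$$
Let $\varrho_1=1-\sqrt L/n$ and $D_\zeta(z)=\sum_{l=0}^{n-1}(\bar\zeta z)^l$, and define
$$g=\sqrt{1-\varrho^2}\;D_\zeta\,Y\,\big[\sqrt2\,\varrho_1^{1/4}\,\Sigma(\varrho_1z^2)\big]^a\in\mathbb C_N[z].$$
Uniformly on $\mathbb T$,
$$|g|^2\nu=\big(1+O(e^{-\sqrt L/4})\big)\,h^aP_\zeta,\qquad h(z)=\sqrt{\varrho_1}\,\Big|\frac{1-z^2}{1-\varrho_1z^2}\Big|\le1 .$$
By subharmonicity, $\int hP_\zeta\ge h(\zeta)\ge\sqrt{\varrho_1}/(1+L^{-1/2})$. After division by a constant close to one, $g$ satisfies the hypothesis of Lemma B.2, with $\varepsilon\to0$ as $L\to\infty$ uniformly in $n$ and $\zeta$. We fix $L$ large enough for the claim to hold.

*Step 2: an analytic function that stays near a sector.* Let $y=wu-f$ and $H_\zeta=(z+\zeta)/(z-\zeta)$. Define
$$V(\zeta)=\int H_\zeta\,uy\,\nu,\qquad U(\zeta)=\int P_\zeta\,wu^2\nu,\qquad F(\zeta)=\int P_\zeta f^2\nu .$$
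The function $V$ is analytic in the disc, and $V(0)=0$. Taking its real part gives $U\le|V|+\sqrt{UF}$. Let $\Gamma_\varphi$ be the closed sector $\{|\arg\xi|\le\varphi\}$. We claim that
$$\operatorname{dist}\big(V(\zeta),\Gamma_{\pi\gamma}\big)\le C\sqrt{U(\zeta)F(\zeta)}\qquad(|\zeta|=\varrho).\tag{6}$$

Let $\psi$ be the multiple of $z^{-n}(1-\bar\zeta z)k$ with $\psi(\zeta)=u(\zeta)$. On $\mathbb T$, the conjugate $\bar\psi$ is a multiple of $z^{-n}(z-\zeta)k^*$, a Laurent polynomial that vanishes at $\zeta$. Thus $t=u-\psi-\bar\psi\in\mathrm{Trig}_n$ vanishes at $\zeta$, and so also at $1/\bar\zeta$. Hence $z^nt=(1-\bar\zeta z)g_1$ with $g_1\in\mathbb C_N[z]$ and $g_1(\zeta)=0$. By (4),
$$\int t\,\bar\psi\,P_\zeta w\nu=\int t\,\psi\,P_\zeta w\nu=0 .\tag{7}$$

If $c$ is a Laurent polynomial with degrees in $[-n,n]$, then so is $H_\zeta\,(c-c(\zeta))$. The orthogonality of $y\nu$ gives $\int H_\zeta\,c\,y\nu=c(\zeta)\int H_\zeta\,y\nu$. Apply this to $c=u$, $\psi$ and $\bar\psi$. Since $2P_\zeta=H_\zeta+\bar H_\zeta$, we get, using (7),
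$$V(\zeta)=2\int\psi\,y\,P_\zeta\nu=2\int\psi(\psi+\bar\psi)P_\zeta w\nu-2\int\psi f\,P_\zeta\nu .$$

Put $\mathcal E=2\int|\psi|^2P_\zeta w\nu$. If $\psi\ne0$, then $|\psi|^2P_\zeta$ is proportional to $|k|^2$, and $\psi/\bar\psi$ is a unimodular multiple of $\bar b$. The first term on the right is therefore $\mathcal E(1+\alpha')$ with $|\alpha'|=|\alpha(w)|\le\sin\pi\gamma$. So it lies in $\Gamma_{\pi\gamma}$.

Its real part is $\int(\psi+\bar\psi)^2P_\zeta w\nu$, which is at most $U$ by (7). Hence $\mathcal E\le U/(1-\sin\pi\gamma)$. The second term has modulus at most $\sqrt{2\mathcal EF}$. This proves (6).

*Step 3: integration.* We use a superharmonic function, in the manner of Pichorides (1972). With $\arg\xi\in[-\pi,\pi]$, let
$$\mathcal G(\xi)=|\xi|^r\cos\big(\min(r|\arg\xi|,\pi)\big).$$
This function is $C^1$. It is harmonic where $|\arg\xi|<\pi/r$ and equals $-|\xi|^r$ elsewhere, so it is superharmonic. By (5), it is positive on $\Gamma_\vartheta\setminus\{0\}$. Homogeneity and compactness then give
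$$\mathcal G(\xi)\ge c|\xi|^r-C\operatorname{dist}(\xi,\Gamma_\vartheta)^r .$$

Let $\Theta(\zeta)=(1-\zeta^2)^{-a(1-1/r)}$. Its argument is at most $\frac{\pi a}2(1-\frac1r)$ in modulus, so $\Theta(\zeta)\,\Gamma_{\pi\gamma}\subseteq\Gamma_\vartheta$. From now on, $V$, $U$, $F$ and $\Theta$ are evaluated at $\zeta=\varrho e^{i\theta}$. Superharmonicity gives $\int\mathcal G(\Theta V)\le\mathcal G(0)=0$. With (6), this yields
$$\int|\Theta V|^r\le C\int|\Theta|^r(UF)^{r/2}.$$
Using $U\le|V|+\sqrt{UF}$ and Cauchy–Schwarz, we obtain
$$\int|\Theta|^rU^r\le C\int|\Theta|^rF^r,\qquad\text{where }|\Theta|^r\asymp(|\sin\theta|+1/n)^{a(1-r)} .\tag{8}$$

*Step 4: return to the boundary.* We have $|\Theta|^r\le C\nu^{1-r}$, and $r<2$ when $a=1$. By (A5), the right side of (8) is at most
$$C\int(f^2\nu)^r\nu^{1-r}=C\int|f|^q\nu.$$
For the left side, apply (A4) to $T=u^2|D_\zeta|^2$. Since $|D_\zeta|^2\le CnP_\zeta$ and $|D_\zeta(e^{i\theta})|\ge cn$, we find
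$$u(\theta)^2\,(|\sin\theta|+1/n)^a\le C\,U(\varrho e^{i\theta}).$$
Thus $|u|^q\nu\le C|\Theta|^rU^r$, and the proposition follows. ∎

### B.4 The Lower Bound

Let $S\ne\emptyset$ and let $1\le w\le\kappa$ be a weight on $[-1,1]^S$. Define $G_M^wf$ as the unique $u\in V_S^M$ such that
$$\int(wu-f)\,v\,d\mathbf x_S=0\qquad\text{for all }v\in V_S^M .$$
If $w\propto1/p_S$, the normal equations show that the orthogonal projection of $L^2(P)$ onto $V_S^M/p_S$ is
$$f\longmapsto w\,G_M^w\big(\mathbb E[f\mid\mathbf X_S]\big).\tag{9}$$

**Proposition B.4.** *Let $S=[K]$ and $q=q_K$. Fix a weight $1\le w_0\le\kappa$ and a neighborhood $\Omega$ of the corner $(1,\dots,1)$. Then $\|G_M^w\|_{q\to q}$ is unbounded as $M$ varies and $w$ ranges over the weights $1\le w\le\kappa$ that equal $w_0$ outside $\Omega$.*

*Proof.* Write $\gamma=\gamma_K$. Up to a constant factor, the map $g\mapsto\tilde g$ of (A2) is an isometry from $L^q[-1,1]$ onto $L^q(\sigma)$, where $d\sigma=(\sin\theta)^{1-q/2}d\theta$ on $(0,\pi)$. This measure is finite because $q<4$. We apply the map in each variable.

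*Step 1: a periodic weight.* Let
$$e_\pm(\tau)=\cos(\tau\pm\pi\gamma/2),\qquad e_\perp(\tau)=\sin(\tau+\pi\gamma/2).$$
Then $2e_-e_\perp=\sin\pi\gamma+\sin2\tau$. Let $W(\boldsymbol\tau)=\kappa$ where $\prod_j(\sin\pi\gamma+\sin2\tau_j)<0$, and $W=1$ elsewhere. By (3), the function
$$Z(\boldsymbol\tau)=W(\boldsymbol\tau)\prod_je_-(\tau_j)$$
is orthogonal to $\prod_je_\perp(\tau_j)$.

This function changes sign when any $\tau_j$ is shifted by $\pi$. Its Fourier expansion therefore uses products of $e_\perp$, $e_+$, $\cos l\tau$ and $\sin l\tau$, with $l\ge3$ odd. Fix $\eta>0$. A Fejér mean $Z_0$ satisfies $\langle|Z-Z_0|^q\rangle\le\eta^q$. It is a finite combination of such products, and each of them has at least one factor other than $e_\perp$.

*Step 2: an envelope.* For small $\delta>0$, let
$$A(\theta)=c_\delta\,e^{i\theta/2}(1-e^{i\theta})^{\delta-\gamma},$$
where $c_\delta>0$ is chosen so that $\|A\|_{L^q(\sigma)}=1$. Since $q(\gamma+\frac12)=2$, the probability $|A|^qd\sigma$ has density of order $c_\delta^q\,\theta^{\delta q-1}$ near $0$. It thus concentrates at $0$ as $\delta\to0$. Also $\arg A=\theta/2+(\gamma-\delta)(\pi-\theta)/2$. Hence
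$$\big\|A-e^{i\pi\gamma/2}|A|\big\|_{L^q(\sigma)}\to0\qquad(\delta\to0).\tag{10}$$

Below, $o(1)$ refers to the limit $M\to\infty$ followed by $\delta\to0$. Put $\tau=(M+1)\theta-\pi/4$. Call a function *low* if it lies in the span of $\tilde\phi_1,\dots,\tilde\phi_M$, and *high* if it lies in the span of the $\tilde\phi_m$ with $m>M$. We claim that, in $L^q(\sigma)$:

- $|A|e_-(\tau)$ is within $o(1)$ of a low function;
- $|A|e_+(\tau)$ is within $o(1)$ of a high function, and so are $|A|\cos l\tau$ and $|A|\sin l\tau$ for each fixed $l\ge3$.

Dilating $(1-z)^{\delta-\gamma}$ and truncating its Taylor series shows that $A$ is an $L^q(\sigma)$-limit of finite sums $\sum_{j\ge0}a_je^{i(j+1/2)\theta}$ with real $a_j$. By (A2), for fixed $j$, the differences
$$\tilde\phi_{M-j}-\cos\big(\tau-(j+\tfrac12)\theta\big),\qquad\tilde\phi_{M+1+j}-\cos\big(\tau+(j+\tfrac12)\theta\big)$$
tend to zero in $L^q(\sigma)$. So $\operatorname{Re}(e^{i\tau}\bar A)$ is asymptotically low and $\operatorname{Re}(e^{i\tau}A)$ is asymptotically high. With (10), this proves the claims for $e_\pm$.

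For $l\ge3$, the functions have the form $\operatorname{Re}\big(e^{i((m+1/2)\theta-\pi/4)}B(\theta)\big)$, where $m=l(M+1)$ and $B\in L^q(\sigma)$ does not depend on $M$. Finite sums $\sum_{j\in\mathbb Z}b_je^{ij\theta}$ with real $b_j$ are dense in complex $L^q(\sigma)$. To see this, extend a continuous function with compact support in $(0,\pi)$ by $B(-\theta)=\overline{B(\theta)}$ and take Fejér means. The claim then follows from (A2) as before.

*Step 3: conclusion.* Let $u\in V_{[K]}^M$ be the tensor product of the low approximations, so that
$$\tilde u=\prod_j|A(\theta_j)|\,e_-(\tau_j)+o(1).$$
By (A6), the norm of $\tilde u$ is $\langle|\cos|^q\rangle^{K/q}+o(1)$. Its norm outside $\Omega$ is $o(1)$.

Let $w=W(\tau_1,\dots,\tau_K)$ on $\Omega$ and $w=w_0$ elsewhere. By (A6) again, $w\tilde u$ is within $\eta+o(1)$ of $Z_0(\boldsymbol\tau)\prod_j|A(\theta_j)|$. By Step 2, each of the finitely many terms of this function is within $o(1)$ of a product with a high factor. Such a product corresponds to a function orthogonal to $V_{[K]}^M$.

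Hence there is $v\in L^q$ orthogonal to $V_{[K]}^M$ with $\|wu-v\|_q\le(C\eta+o(1))\|u\|_q$. Since $G_M^w(wu-v)=u$ and $\eta$ is arbitrary, the proposition follows. ∎

### B.5 Proof of Theorems 3.4 and 3.5

We use two reductions. First, $\mathcal R_{K,M}$ is self-adjoint in $L^2(P)$, so bounds on $L^q$ and on $L^{q'}$ are equivalent.

Second, uniform bounds on an open interval of exponents around $2$ imply strong convergence on that interval. Indeed, for bounded $f$, the sequence $\mathcal R_{K,M}f$ converges in $L^2$ and is bounded for an exponent larger than $q$. It therefore converges in $L^q$. Bounded functions are dense in $L^q$.

*Proof of Theorem 3.5(1).* This is the perturbation argument of Meyers (1963), which Nazarov used on the circle. Let $\mathcal T=\sum_Sp_S^{-1}\Pi_S$, and let $\mathsf P$ be the orthogonal projection of $L^2(d\mathbf x)$ onto $\sum_{|S|\le K}V_S^M$. Then $\mathcal V_{K,M}$ is the range of $\mathcal T\mathsf P$.

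The operator $\mathsf B=\mathcal T^*p\,\mathcal T$ is bounded on $L^3$. By Theorem 3.1, it satisfies $b_1I\le\mathsf B\le b_2I$ on $L^2$, with positive constants depending only on $(\kappa,d)$. Put $\mathsf N=\mathsf P(I-\mathsf B/b_2)\mathsf P$. Then $\|\mathsf N\|_{2\to2}\le1-b_1/b_2$, and $\|\mathsf N\|_{3\to3}\le C$ by (A1). By interpolation, $\|\mathsf N\|_{q\to q}$ stays uniformly below $1$ on some interval $[2,q_0]$. The identity
$$\mathcal R_{K,M}=b_2^{-1}\,\mathcal T\sum_{j\ge0}\mathsf N^j\,\mathsf P\,\mathcal T^*p$$
gives the required bound.

*Proof of Theorem 3.5(2).* The weights $1\le w\le\kappa$ on $[-1,1]^K$ form a compact metrizable space in the weak\* topology. The operator $G_M^w$ depends continuously on $w$, through a finite Gram matrix. So for each $R$, the set
$$\{w:\sup_M\|G_M^w\|_{q_K\to q_K}>R\}$$
is open. It is dense by Proposition B.4, since $\Omega$ can be arbitrarily small. By Baire's theorem, some $w$ lies in all these sets. Each set also contains smooth weights, because these are weak\* dense.

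Take $p(\mathbf x)\propto1/w(\mathbf x_{[K]})$. The variables $X_j$ with $j>K$ are then uniform and independent of all the others. Thus $\mathcal H_{[K]}$ is orthogonal to every other component space. By (9), if $f$ depends only on $\mathbf x_{[K]}$, the $[K]$-component of $\mathcal R_{K,M}f$ is $wG_M^wf$. Theorem 3.1 gives
$$\|G_M^w\|_{q_K\to q_K}\le C(\kappa,d)\,\|\mathcal R_{K,M}\|_{q_K\to q_K}.$$
This proves unboundedness at $q_K$, both for a single density and over smooth densities. By duality and interpolation with $L^2$, a bound at any $q\notin(q_K',q_K)$ would give one at $q_K$. The uniform boundedness principle supplies $f$. ∎

*Proof of Theorem 3.4.* By Theorem 3.5(2), each of statements 1 and 2 implies statement 3. By the two reductions, it remains to prove statement 2 for $2<q<q_1$.

On $[-1,1]$, let $\bar G$ be the analogue of $G_M^w$ for the space of all polynomials of degree at most $M$. Substitute $x=\cos\theta$. If $u=\bar Gf$, then $(wu-f)|\sin\theta|$ is even and orthogonal to $\cos j\theta$ for $0\le j\le M$. It is therefore orthogonal to $\mathrm{Trig}_M$. Proposition B.3, with $a=1$ and $Y=1$, gives $\|\bar G\|_{q\to q}\le C(\kappa,q)$. Moreover,
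$$G_M^wf=\bar Gf-\frac{\int\bar Gf}{\int\bar G1}\,\bar G1,\qquad\int\bar G1=\max_{\deg v\le M}\int(2v-wv^2)\ge\frac2\kappa .$$
So $\|G_M^w\|_{q\to q}\le C(\kappa,q)$ as well.

In dimension $d$, write $\mathcal R_{1,M}f=\mathbb Ef+\sum_jh_j$ with $h_j\in V_{\{j\}}^M/p_j$. Choose $w_j\propto1/p_j$ with values in $[1,\kappa]$. By (9),
$$h_j=w_j\,G_M^{w_j}\Big(\mathbb E[f\mid X_j]-\sum_{i\ne j}\mathbb E[h_i\mid X_j]\Big).$$
For $i\ne j$, the bound on conditional densities and Theorem 3.1 give
$$|\mathbb E[h_i\mid X_j]|\le C\|h_i\|_2\le C\|f\|_2.$$
Hence $\|h_j\|_q\le C(\kappa,d,q)\|f\|_q$. ∎

### B.6 Proof of Corollaries 4.1 and 4.2

*Proof of Corollary 4.1.* For part 1, apply (A3) to the polynomials $p_jh_j$ above and take $q$ close to $q_1$. Since $2/q_1=1/2+\gamma_1$, this gives the norm bound.

If each $p_jf_j$ is Hölder of order $\varsigma\in(1/2+\gamma_1,1]$, recentering its Jackson polynomial gives $h\in\mathcal V_{1,M}$ with $\|f-h\|_\infty\le CM^{-\varsigma}$. Then $f-\mathcal R_{1,M}f=(I-\mathcal R_{1,M})(f-h)$ tends to zero uniformly.

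For part 2, let $2<q<4$ and choose $\kappa'>1$ with $q<q_1(\kappa')$. By the Weierstrass and Fejér–Riesz theorems, there is a polynomial $Y$ with $1\le w_j(\cos\theta)|Y|^2\le\kappa'$. Apply Proposition B.3 with ratio $\kappa'$ to the weight $w_j|Y|^2$ and the function $f|Y|^2$. The rest of the proof of Theorem 3.4 is unchanged. ∎

*Proof of Corollary 4.2.* Write $\gamma=\gamma_1$. In Lemma B.2, take $\zeta=0$, $N=n-1$, $\nu=g=1$ and $\varepsilon=0$. Then $k=\Phi_{n-1}^*$, and Szegő's recursion reads $\Phi_n=z\Phi_{n-1}-\alpha(w)\Phi_{n-1}^*$. Thus $|\Phi_n(0)|\le\sin\pi\gamma$.

Now let $w=\kappa$ on $\{\cos n\theta>\sin\pi\gamma\}$ and $w=1$ elsewhere. Then $k=1$, and (3) gives equality. This proves part 1.

For part 2, note that $z^{-n}\Phi_{2n-1}^*$ equals $z^{-n}$ minus its $L^2(w)$-projection onto the trigonometric polynomials of degree at most $n-1$. Apply Proposition B.3, with $a=0$ and $Y=1$, to the real and imaginary parts. This bounds $\Phi_{2n-1}$ in $L^q$ for $q<1/\gamma$. The recursion gives $|\Phi_{2n}|\le2|\Phi_{2n-1}|$ on $\mathbb T$, which covers even degrees.

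Conversely, let $A=((1+z)/(1-z))^\gamma$. It belongs to $H^2$ but not to $L^{1/\gamma}$, and $A(0)=1$. Take $W$, $Z$ and $e_\pm$ from the proof of Proposition B.4 with $K=1$. For $|\theta|<\pi$, set
$$w_n=W(n|\theta|),\qquad t_n=\operatorname{Re}(z^n\bar A)=|A|\,e_-(n|\theta|).$$
The $L^2$ distance from $t_n$ to $\cos n\theta+\mathrm{Trig}_{n-1}$ tends to zero.

Next, $w_nt_n=|A|\,Z(n|\theta|)$, and $Z$ is a multiple of $e_+$ plus harmonics of order $l\ge3$. The function $|A|\,e_+(n|\theta|)=\operatorname{Re}(z^nA)$ is orthogonal to $\mathrm{Trig}_{n-1}$. Each higher harmonic contributes $\operatorname{Re}(z^{ln}B)$ for a fixed $B\in L^2$, which is asymptotically orthogonal to that space. By (A6), the tail of the Fourier series of $Z$ is negligible. Hence the distance from $w_nt_n$ to $\mathrm{Trig}_{n-1}^\perp$ tends to zero.

Let $s_n=\operatorname{Re}\big(z^{-n}(\Phi_{2n-1}^{w_n})^*\big)$. It lies in $\cos n\theta+\mathrm{Trig}_{n-1}$, and $w_ns_n\perp\mathrm{Trig}_{n-1}$. If $t_n'$ is the point of this affine space nearest to $t_n$, then
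$$\|t_n'-s_n\|_2^2\le\int w_nt_n'\,(t_n'-s_n)=o(1)\,\|t_n'-s_n\|_2 .$$
So $s_n-t_n\to0$ in $L^2$, and $z^ns_n\to A/2$ weakly. A uniform $L^q$ bound on the $\Phi_n^w$ would then force $A\in L^q$, which is false for $q\ge1/\gamma$. ∎
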